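\documentclass[letterpaper, 10pt, journal, twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,mathrsfs,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Short Convergence Proof for Distributed Localization Under Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the AS-DILOC algorithm of Shi, Liu, Shao and Cheng, in which a sensor skips its barycentric update whenever a denial-of-service (DoS) attack blocks one of its incoming links. Their main theorem states that, under the standard convex-hull deployment assumptions and for a gain in $(0,1)$, the estimates converge to the true locations, provided that the attacker pauses between attacks. We prove this theorem from one identity and one inequality. The error of each sensor is divided by $R^2-\|p-c\|^2$, where $p$ is its location and $c$, $R$ are the center and radius of the circle through the anchors. The largest of these ratios never increases, and it shrinks by an explicit factor at every attack-free instant. The proof is self-contained, uses neither graph connectivity nor spectral theory, and needs no uniform bound on the lengths of the attacks. An example shows that the factor can be attained.
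\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{easurements} taken by a wireless sensor network are of little use unless the sensors know where they are. In a large network only a few nodes, the anchors, are given their locations. The others must compute theirs from distance measurements and messages exchanged with nearby nodes.

In 2009, Khan \emph{et al.} \cite{Khan} introduced the distributed iterative localization (DILOC) algorithm for this task. Each sensor repeatedly averages the estimates of three surrounding nodes, with its barycentric coordinates as weights. Convergence was proved by viewing the iteration as an absorbing Markov chain. Huang and Tian \cite{Huang} later treated asynchronous updates with delays and packet losses.

Packets may also be destroyed on purpose. De Persis and Tesi \cite{DePersis} modeled denial-of-service (DoS) attacks by alternating active and sleep periods, with no probabilistic assumption. In this setting, Shi \emph{et al.} \cite{Shi} observed that DILOC can fail if a sensor updates from only part of its neighbors. They proposed the AS-DILOC algorithm, which abandons such updates, and their main theorem \cite[Theorem 2]{Shi} states that it finds the exact locations whichever links are attacked in the active periods. A similar all-or-nothing rule has recently been used for angle-based localization \cite{LePhan}. The proof in \cite{Shi} imports the existence of a path from the anchors to each sensor, follows these paths through successive attack periods by composing arc sets, and then estimates the entries of long products of sub-stochastic matrices.

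The shortest alternative that we know in the literature comes from the theory of asynchronous iterations \cite{Chazan,Bertsekas}, of which AS-DILOC is an instance. With $H$ the matrix of weights between sensors, it has four steps:
\begin{enumerate}
\item[(i)] show by a convex-hull argument that each sensor can be reached from an anchor \cite[Lemma 3]{Khan};
\item[(ii)] deduce that $H$ has spectral radius below one \cite{Khan};
\item[(iii)] obtain a positive vector $w$ with $Hw\le\lambda w$, $\lambda<1$, from the Perron--Frobenius theorem or a Neumann series (see \cite[Lemma 2]{Chow} and \cite[Theorem 2]{Vigna});
\item[(iv)] check that the error contracts in the maximum norm weighted by $w$ (see \cite{Bertsekas} and \cite[Theorem 1]{Vigna}).
\end{enumerate}

In this paper we remove steps (i)--(iii). Because the weights are barycentric coordinates, a suitable $w$ can be written down as a quadratic function of the true locations, and verified by expanding a square. Only step (iv) remains, and we carry it out in full. This proves the whole of \cite[Theorem 2]{Shi} under the same deployment assumptions and attack model, and gives an error bound in terms of distances.

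The ingredients are classical. Step (iv) is the standard weighted-norm estimate. The identity behind $w$ is the usual formula for a variance, and quadratic comparison functions have been used for finite-difference Laplacians since Gerschgorin \cite{Gerschgorin}, as well as for exit times of random walks. Our contribution is the observation that such a function replaces all the graph and spectral analysis of the localization algorithm. To our knowledge it has not been used in this way before.

Section II fixes the notation, and Section III describes the network, the attacks and the algorithm. Section IV contains the proof, and Section V concludes.

\section{Preliminaries}

\subsection{Notations}

Time runs through $\mathbb{N}=\{0,1,2,\ldots\}$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $I$ and $\mathbf{0}$ for identity and zero matrices, $|X|$ for the size of a finite set $X$, and take $0^0=1$. Node $i$ is located at $p_i\in\mathbb{R}^2$, and $d_{ir}=\|p_i-p_r\|$.

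\subsection{Barycentric coordinate representation}

Following \cite{Khan}, a \emph{triangulation set} of node $i$ is a set $\mathscr{N}_i$ of three nodes spanning a nondegenerate triangle that contains $p_i$ and does not have $p_i$ as a vertex. The barycentric coordinates of $i$ are the unique numbers $a_{ir}\ge0$, $r\in\mathscr{N}_i$, with
\begin{equation}\label{eq:bary}
\sum_{r\in\mathscr{N}_i}a_{ir}=1,\qquad \sum_{r\in\mathscr{N}_i}a_{ir}p_r=p_i .
\end{equation}
They are ratios of triangle areas, so they can be computed from the distances among the four nodes. In \cite{Shi} all three are positive. We also allow one of them to vanish.

\section{Problem formulation}

\subsection{DILOC algorithm}

The network consists of three noncollinear anchors $\Xi=\{1,2,3\}$ and the sensors $\Omega=\{4,\ldots,n\}$. The deployment assumptions are those of \cite{Khan,Shi}.
\begin{enumerate}
\item[\textbf{A1}] Every sensor lies in the triangle spanned by the anchors.
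\item[\textbf{A2}] Every sensor $i$ has a triangulation set $\mathscr{N}_i$ within its communication radius.
\item[\textbf{A3}] For every sensor $i$, the nodes of $\{i\}\cup\mathscr{N}_i$ are linked to one another, so that $i$ knows the numbers $a_{ir}$.
\end{enumerate}
Node $i$ holds an estimate $\tilde p_i(t)$ of $p_i$. An anchor has $\tilde p_i(t)=p_i$ for all $t$, while the initial estimates of the sensors are arbitrary. The DILOC update of sensor $i$ with gain $\gamma$ is
\begin{equation}\label{eq:update}
\tilde p_i(t+1)=(1-\gamma)\tilde p_i(t)+\gamma\sum_{r\in\mathscr{N}_i}a_{ir}\tilde p_r(t).
\end{equation}

\subsection{DoS attacks model}

In the model of \cite{Shi}, attacks begin at times $s_0<s_1<\cdots$. During an attack any links may be blocked, and the choice may change at every instant. Each attack is followed by a sleep period, so that every interval $[s_k,s_{k+1})$ contains an instant at which no link is blocked. Let $\mathbf{M}\subseteq\mathbb{N}$ be the set of attack-free instants. The only feature of the model that we use is that $\mathbf{M}$ is infinite, that is,
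\begin{equation}\label{eq:dos}
m(t):=|\mathbf{M}\cap[0,t)|\to\infty\quad\text{as }t\to\infty .
\end{equation}

\subsection{AS-DILOC algorithm}

The abandonment strategy of \cite{Shi} is the following.

\vspace{1ex}\hrule\vspace{0.5ex}
\noindent\textbf{Algorithm 1} \ AS-DILOC, for sensor $i$ at time $t$
\vspace{0.5ex}\hrule\vspace{0.5ex}
\begin{enumerate}
\item[I)] If the messages of all three nodes of $\mathscr{N}_i$ arrive, then $i$ \emph{updates} by (\ref{eq:update}).
\item[II)] Otherwise $i$ keeps its estimate: $\tilde p_i(t+1)=\tilde p_i(t)$.
\end{enumerate}
\vspace{0.5ex}\hrule\vspace{1.5ex}

In particular, all sensors update when $t\in\mathbf{M}$.

\section{Convergence analysis}

Besides convergence of the estimates, \cite[Theorem 2]{Shi} asserts two matrix limits, which we state first. Put $a_{ir}=0$ for $r\notin\mathscr{N}_i$, and let $F=(a_{ir})_{i\in\Omega,r\in\Xi}$ and $H=(a_{ir})_{i,r\in\Omega}$. Let $N(t)$ be the diagonal matrix whose entry for sensor $i$ is $1$ if $i$ updates at time $t$ and $0$ otherwise. Define
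\[
F(t)=N(t)F,\qquad Q(t)=I-\gamma N(t)(I-H).
\]
If the rows of $p_a$ are the anchor locations and the rows of $\tilde p_s(t)$ are the sensor estimates, Algorithm 1 reads
\[
\tilde p_s(t+1)=Q(t)\tilde p_s(t)+\gamma F(t)p_a .
\]
Iteration gives
\begin{equation}\label{eq:solution}
\tilde p_s(t+1)=\Pi(t)\tilde p_s(0)+\Gamma(t)p_a,
\end{equation}
where $\Pi(t)=Q(t)\cdots Q(0)$ and
\[
\Gamma(t)=\gamma F(t)+\gamma\sum_{j=1}^{t}Q(t)\cdots Q(j)F(j-1).
\]
The two limits, which are Eqs.~(14) and (15) of \cite{Shi}, are
\begin{equation}\label{eq:limits}
\Pi(t)\to\mathbf{0},\qquad \Gamma(t)\to(I-H)^{-1}F .
\end{equation}
We will prove convergence without these matrices and read off (\ref{eq:limits}) afterwards.

Let $c$ and $R$ be the center and radius of the circle through the anchors. For each node $r$ and each sensor $i$, define
\[
w_r=R^2-\|p_r-c\|^2,\qquad v_i=\sum_{r\in\mathscr{N}_i}a_{ir}d_{ir}^2 .
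\]
By \textbf{A1} all nodes lie in the closed disk bounded by this circle, so $w_r\ge0$. By \textbf{A2} we have $d_{ir}>0$ for $r\in\mathscr{N}_i$, so $v_i>0$. Expanding the square gives
\[
w_r=w_i-2\langle p_i-c,\,p_r-p_i\rangle-d_{ir}^2 .
\]
Multiply by $a_{ir}$ and sum over $r\in\mathscr{N}_i$. The middle term vanishes by (\ref{eq:bary}), which leaves the key identity
\begin{equation}\label{eq:key}
\sum_{r\in\mathscr{N}_i}a_{ir}w_r=w_i-v_i,\qquad i\in\Omega .
\end{equation}
Its left side is nonnegative, so $w_i\ge v_i>0$. Writing $e_r(t)=\tilde p_r(t)-p_r$ for the errors, we may therefore define
\[
\eta=\min_{i\in\Omega}\frac{v_i}{w_i}\in(0,1],\qquad
V(t)=\max_{i\in\Omega}\frac{\|e_i(t)\|}{w_i}.
\]

The first result describes one step of the algorithm.

\begin{theorem}\label{thm:step}
Consider the AS-DILOC algorithm under \textbf{A1}--\textbf{A3} with $\gamma\in(0,1]$. Then $V(t+1)\le V(t)$ for every $t\in\mathbb{N}$, and $V(t+1)\le(1-\gamma\eta)V(t)$ for every $t\in\mathbf{M}$.
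\end{theorem}

\begin{IEEEproof}
Every node $r$ satisfies $\|e_r(t)\|\le V(t)w_r$. This holds for sensors by the definition of $V(t)$, and for anchors because $e_r(t)=0$. Suppose that sensor $i$ updates at time $t$. By (\ref{eq:bary}) and (\ref{eq:update}), the triangle inequality, and then (\ref{eq:key}),
\begin{align}
\|e_i(t+1)\|&=\Big\|(1-\gamma)e_i(t)+\gamma\sum_{r\in\mathscr{N}_i}a_{ir}e_r(t)\Big\|\nonumber\\
&\le V(t)\Big((1-\gamma)w_i+\gamma\sum_{r\in\mathscr{N}_i}a_{ir}w_r\Big)\nonumber\\
&=V(t)(w_i-\gamma v_i)\le(1-\gamma\eta)V(t)w_i .\label{eq:step}
\end{align}
A sensor that does not update keeps its error, so the first claim follows. For $t\in\mathbf{M}$, (\ref{eq:step}) holds for all sensors, which is the second claim.
\end{IEEEproof}

The main theorem of \cite{Shi} now follows, together with an error bound.

\begin{theorem}\label{thm:main}
Assume \textbf{A1}--\textbf{A3}, let $\gamma\in(0,1]$, and let the attack satisfy (\ref{eq:dos}). For all initial estimates and every $i\in\Omega$, the AS-DILOC algorithm satisfies
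\begin{equation}\label{eq:rate}
\|\tilde p_i(t)-p_i\|\le w_iV(0)(1-\gamma\eta)^{m(t)},
\end{equation}
and hence $\tilde p_i(t)\to p_i$. Moreover, $I-H$ is invertible and both limits in (\ref{eq:limits}) hold.
\end{theorem}

\begin{IEEEproof}
Theorem \ref{thm:step} gives $V(t)\le(1-\gamma\eta)^{m(t)}V(0)$, which is (\ref{eq:rate}). Since $0\le1-\gamma\eta<1$ and $m(t)\to\infty$, the estimates converge to the true locations.

For the matrix statements, keep the sequence $N(t)$ fixed. Two runs whose initial values differ by an arbitrary matrix $D$ have the same limit, so $\Pi(t)D\to\mathbf{0}$ by (\ref{eq:solution}). Thus $\Pi(t)\to\mathbf{0}$. If $(I-H)x=0$, then $Q(t)x=x$ for all $t$, so $x=\Pi(t)x\to0$. Hence $I-H$ is invertible. Finally, $B=(I-H)^{-1}F$ satisfies $B=Q(t)B+\gamma F(t)$ for all $t$. Iterating as in (\ref{eq:solution}) gives $B=\Pi(t)B+\Gamma(t)$, so $\Gamma(t)\to B$.
\end{IEEEproof}

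\begin{example}
Place the anchors at the vertices of an equilateral triangle inscribed in the unit circle centered at the origin. For $j=1,2,3$, place sensor $j+3$ at $p_j/2$, and let its triangulation set consist of anchor $j$ and the other two sensors. Since $p_1+p_2+p_3=0$, its barycentric coordinates are $\frac35,\frac15,\frac15$. The corresponding squared distances are $\frac14,\frac34,\frac34$. Every sensor thus has $w_i=\frac34$ and $v_i=\frac9{20}$, and $\eta=\frac35$.

Let the attacker block all links at the times $3k$ and $3k+1$, $k\in\mathbb{N}$, and let all sensors start with the same nonzero error vector. Each attack-free step multiplies this vector by $1-\gamma+\frac25\gamma=1-\gamma\eta$, so (\ref{eq:rate}) is an equality for all $t$. For $\gamma=\frac12$ the error is multiplied by $0.49$ every six steps. The factor guaranteed for the same six steps by \cite[Eq.~(26)]{Shi} is $1-10^{-6}$.
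\end{example}

\begin{remark}
If every sensor is at distance at least $d$ from the nodes of its triangulation set, then $v_i\ge d^2$ and $w_i\le R^2$, so $\eta\ge d^2/R^2$. If the attacks occupy at most $\kappa+\alpha t$ of the first $t$ instants, with $\alpha<1$, as in the duration constraint of \cite{DePersis}, then $m(t)\ge(1-\alpha)t-\kappa$ and (\ref{eq:rate}) decays exponentially in $t$. The argument in \cite{Shi} takes a maximum over the lengths of infinitely many time windows, and so presupposes that $s_{k+1}-s_k$ is bounded. Theorem \ref{thm:main} needs no such bound.
\end{remark}

\begin{remark}
As is usual for asynchronous iterations \cite{Bertsekas}, convergence persists even without attack-free instants, provided that each sensor updates infinitely often. Indeed, suppose that every sensor updates in $[s,t)$. Applying (\ref{eq:step}) at the last update of each sensor in this interval, and using that $V$ is nonincreasing, gives $V(t)\le(1-\gamma\eta)V(s)$. There are infinitely many consecutive such intervals, so $V(t)\to0$.
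\end{remark}

\section{Conclusion}

We have given a short proof that, under \textbf{A1}--\textbf{A3} and for a gain in $(0,1]$, the AS-DILOC algorithm finds the exact sensor locations under any DoS attack that leaves infinitely many instants free. The identity (\ref{eq:key}) supplies the weights of a norm in which the error never grows and contracts at each free instant. Convergence, its rate, the invertibility of $I-H$ and the two matrix limits of \cite{Shi} all follow from the resulting inequality (\ref{eq:step}).

\end{document}
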